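\documentclass{article}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\bigskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{The best constant in a norm-contraction inequality for Rademacher complexities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maurer has shown that the Rademacher complexity of a Lipschitz loss class is not bounded by a universal multiple of the expected supremum of the norm of the vector-valued Rademacher sum. The smallest admissible multiple is determined here for every $K$-dimensional normed space, up to powers of $\ln K$. It lies between $\sqrt K$ and $1.79K$, and both exponents are optimal. For $\ell_p^K$ the exponent is $1$ if $p\le 2$, it is $1/2+1/p$ if $2\le p\le 4$, and it is $1-1/p$ if $p\ge 4$. In Hilbert space the inequality holds for the losses factoring through a given operator exactly when the operator is trace class.
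\end{abstract}

\section{Introduction}

Contraction inequalities remove the loss function from a Rademacher average, so that only the complexity of the hypothesis class remains to be estimated. For vector-valued hypotheses the standard result is due to Maurer \cite[Corollary 4]{Maurer}.

\begin{theorem}
\label{ThmMaurer}If $\mathcal F$ is a class of functions $f:\mathcal X\to\ell_2$ and $h_1,\dots,h_n:\ell_2\to\R$ are $1$-Lipschitz, then for all $x_1,\dots,x_n\in\mathcal X$
\begin{equation*}
\E\sup_{f\in\mathcal F}\sum_i\epsilon_ih_i(f(x_i))\le\sqrt2\,\E\sup_{f\in\mathcal F}\sum_{i,k}\epsilon_{ik}f_k(x_i).
\end{equation*}
\end{theorem}

The symbols $\epsilon_i$ and $\epsilon_{ik}$ always stand for independent uniform signs. For real-valued $f$ the factor $\sqrt2$ can be dropped, which is the scalar contraction inequality \cite{LT,Meir}.

The right hand side above depends on coordinates and on the Euclidean structure. An alternative which makes sense for functions with values in any normed space $E$ is
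\begin{equation}
\E\sup_{f\in\mathcal F}\sum_i\epsilon_ih_i(f(x_i))\le\kappa\,\E\sup_{f\in\mathcal F}\Big\|\sum_i\epsilon_if(x_i)\Big\|.  \label{Norm}
\end{equation}
In \cite{Maurer} this is stated as a conjecture for $E=\ell_2$ and then refuted. The refutation leaves a quantitative question which seems not to have been taken up. \emph{For a given space $E$ of dimension $K$, what is the smallest constant $\kappa(E)$ for which (\ref{Norm}) holds for all $n$, all samples, all classes and all $1$-Lipschitz losses?} For Euclidean space Maurer's counterexample and Theorem \ref{ThmMaurer} place it between $\sqrt K/2$ and $\sqrt2K$. For a general norm, comparison with the nearest Euclidean norm gives the upper bound $\sqrt2K^{3/2}$.

We will show that $\sqrt K\le\kappa(E)\le1.79K$ for every norm, and that Euclidean space is, up to a constant, a worst case. Up to powers of $\ln K$ we identify $\kappa(E)$ with a geometric quantity which involves no classes, samples or losses. For the $p$-norms this gives $\kappa(\ell_p^K)=K^{\alpha(p)+o(1)}$, where
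\begin{equation}
\alpha(p)=\begin{cases}1&\text{if }1\le p\le2,\\ 1/2+1/p&\text{if }2\le p\le4,\\ 1-1/p&\text{if }4\le p\le\infty.\end{cases}  \label{Alpha}
\end{equation}
So the $p$-norm which comes closest to satisfying the conjecture is the $4$-norm, with exponent $3/4$. None of our bounds contains a factor depending on $n$. Section \ref{SecExamples} also exhibits a norm with exponent $1/2$, and shows what can be saved of the conjecture in $\ell_2$.\bigskip

The right hand side of (\ref{Norm}) is used by Foster, Sekhari and Sridharan \cite{FSS} for the uniform convergence of gradients. Park and Muandet \cite{Park} point to the difficulty of contraction for vector-valued classes and work with entropy instead. Zatarain-Vera \cite{Zatarain} proves a $p$-stable version of Theorem \ref{ThmMaurer} and carries Maurer's counterexample over to $p$-norms. That example gives a lower bound of order $K^{1-1/p}$, which is void for $p=1$ and, by (\ref{Alpha}), has the correct exponent only for $p\ge4$. Foster and Rakhlin \cite{FR} bound the complexity of $\ell_\infty$-Lipschitz losses by $\sqrt K$ times that of the component classes. Their bound has logarithms of $n$ and a supremum over all samples, and they show that on a fixed sample, which is our setting, a factor of order $K$ is needed. Our bound $1.79K$ builds on Maurer's proof. The bounds of smaller order rest on the theorem of Bednorz and Lata\l a \cite{BL}.

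\section{The contraction constant}

Let $E$ be a real normed space of dimension $K$ with unit ball $B$ and dual unit ball $B^*$. Euclidean norms are written $|\cdot|$, the exponent conjugate to $p$ is $p'$, and products of vectors are coordinatewise. The letters $c,C$ denote positive universal constants, which may change from line to line.

As there are only $2^n$ sign vectors, it suffices to consider finite classes in (\ref{Norm}). For finite $T\subset E^n$ we put
\begin{equation*}
\Lambda(T)=\sup_{h_1,\dots,h_n}\E\max_{t\in T}\sum_i\epsilon_ih_i(t_i),\qquad R(T)=\E\max_{t\in T}\Big\|\sum_i\epsilon_it_i\Big\|,
\end{equation*}
where the $h_i$ are $1$-Lipschitz. Then $\kappa(E)$ is the least constant with $\Lambda(T)\le\kappa(E)R(T)$ for all $n$ and $T$. We use without comment that a real Lipschitz function on a subset extends to the whole space with the same constant. In particular $\kappa$ does not increase on passing to a subspace.

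\begin{theorem}
\label{ThmRange}For every $K$-dimensional normed space, $\sqrt K\le\kappa(E)\le GK$, where $G<1.79$ is the real Grothendieck constant.
\end{theorem}

\begin{corollary}
A normed space satisfies (\ref{Norm}) with some finite constant if and only if it has finite dimension.
\end{corollary}

To locate $\kappa(E)$ within this range, let $\nu$ be a probability measure on $B^*$ and put
\begin{equation*}
\|v\|_\nu=\int|\xi(v)|\,d\nu(\xi),\qquad B_\nu=\{v\in E:\|v\|_\nu\le1\}\supseteq B.
\end{equation*}
For $j\ge0$ let $m_j=2^j-1$, and let $\rho_j(\nu)$ be the least $\rho$ such that $2^{m_j}$ translates of $\rho B$ cover $B_\nu$. Define
\begin{equation*}
D(\nu)=\sum_{j\ge0}2^{j/2}\rho_j(\nu),\qquad D(E)=\inf_\nu D(\nu).
\end{equation*}
Up to constants $D(\nu)$ is Dudley's entropy integral of $B_\nu$ in the norm of $E$. Our main result is

\begin{theorem}
\label{ThmMain}For every $K$-dimensional normed space
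\begin{equation*}
\frac{c\,D(E)}{\ln^{5/2}(2K)}\le\kappa(E)\le C\ln^{3/2}(2K)\,D(E).
\end{equation*}
\end{theorem}

For the $p$-norms we can also decide when logarithms are really present.

\begin{theorem}
\label{ThmLp}If $1\le p<4$ or $p=\infty$, then $cK^{\alpha(p)}\le\kappa(\ell_p^K)\le C_pK^{\alpha(p)}$, where $C_p$ depends only on $p$. If $4\le p<\infty$, then
\begin{equation*}
cK^{1-1/p}\sqrt{(\ln K)/p}\le\kappa(\ell_p^K)\le CK^{1-1/p}\ln^4(2K).
\end{equation*}
\end{theorem}

We do not know the exact power of the logarithm in the last case.

All our lower bounds come from the next proposition. They therefore remain valid if $h_1=\dots=h_n$ is required, as in the original conjecture. For a random vector $V$ in $E$ let $w_q(V)=\max_{\xi\in B^*}(\E|\xi(V)|^q)^{1/q}$.

\begin{proposition}
\label{PropLower}Let $\|\cdot\|_\circ$ be a nonzero seminorm on $E$. Suppose that (\ref{Norm}) holds with constant $\kappa$ whenever $h_1=\dots=h_n$ is $1$-Lipschitz for $\|\cdot\|_\circ$. Let $\omega$ be a random variable with finitely many values, let $a$ be independent of $\omega$ and uniform on $\{-1,1\}^r$, and let $V=v_\omega(a)\in E$ be a function of both. If the functions $h_{\omega,l}$ are $1$-Lipschitz for $\|\cdot\|_\circ$, then for $1\le q\le2$
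\begin{equation*}
\E\sum_{l=1}^ra_lh_{\omega,l}(V)\le\kappa\min\big\{r,\sqrt{q'r}\big\}\,w_q(V).
\end{equation*}
\end{proposition}

We call $v_\omega$ an \emph{$r$-bit code with separation $\delta$} if, for each $\omega$, the $2^r$ points $v_\omega(a)$ have mutual distances at least $\delta$ in $E$. We can then take $h_{\omega,l}(v_\omega(a))=\delta a_l/2$ and obtain
\begin{equation}
\kappa(E)\ge\frac{\delta}{2w_q(V)}\max\big\{1,\sqrt{r/q'}\big\}.  \label{Code}
\end{equation}

Two elementary facts about $D$ will be needed. First, for $0<\theta\le1$ the ball $B$ is covered by at most $(3/\theta)^K$ translates of $\theta B$. Hence $\rho_j\le3\cdot2^{-(2^j-2^J)/K}\rho_J$ for $j\ge J$, and
\begin{equation}
D(\nu)\le C\sum_{j=0}^J2^{j/2}\rho_j(\nu),\qquad J=\lceil\log_2K\rceil.  \label{Tail}
\end{equation}
Second, $E$ has an Auerbach basis, that is a basis of unit vectors whose coordinate functionals have norm one. The uniform measure $\nu_*$ on these functionals satisfies $\|v\|\le K\|v\|_{\nu_*}$.

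\section{Examples of norms\label{SecExamples}}

We will use the Gilbert--Varshamov bound in the following form. For $r=\max\{1,\lfloor d/8\rfloor\}$ there are $2^r$ points $x^d(a)\in\{-1,1\}^d$, any two of which differ in more than $d/4$ coordinates. Indeed, by Hoeffding's inequality a maximal set with this property has at least $e^{d/8}$ elements.

\subsection{The $p$-norms}

Here we prove Theorem \ref{ThmLp}, except for the upper bound in the range $2<p<4$, which is deferred to Section \ref{SecSketch}.

There are two competing codes. For the dense one let $\omega$ be uniform on $\{-1,1\}^K$ and $v_\omega(a)=\omega x^K(a)$. Its separation is at least $K^{1/p}/2$. Since $V$ is uniform on the cube, $w_2(V)=\max_{\xi\in B^*}|\xi|=\max\{1,K^{1/p-1/2}\}$, and (\ref{Code}) gives
\begin{equation*}
\kappa(\ell_p^K)\ge c\min\{K,K^{1/2+1/p}\}.
\end{equation*}
For the sparse one let $K\ge2$, $p\ge2$ and $r=\lfloor\log_2K\rfloor$, and take $2^r$ distinct basis vectors as code points. The separation is at least $1$ and $w_{p'}(V)=2^{-r/p'}$, so
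\begin{equation*}
\kappa(\ell_p^K)\ge\tfrac14K^{1-1/p}\max\big\{1,\sqrt{r/p}\big\}.
\end{equation*}
This proves all the lower bounds. For $p\le2$ and $p=\infty$ the upper bound is contained in Theorem \ref{ThmRange}.

Now let $4\le p<\infty$. We may assume that $K=2^J$. For $s=1,2,4,\dots,K$ let $\nu_s$ be the law of a vector with $K/s$ nonzero entries $\pm(s/K)^{1/p'}$, with uniformly random support and signs. It is a measure on $B^*$. Write $v_1^*\ge v_2^*\ge\dots$ for the ordered moduli of the coordinates of $v$. The support meets any $s$ given coordinates with probability at least $1/2$, so $\|v\|_{\nu_s}\ge\frac12(s/K)^{1/p'}v_s^*$. If $\nu$ is the average of the $\nu_s$, then every $v\in B_\nu$ satisfies
\begin{equation*}
v_k^*\le Lk^{-1/p'}\text{ for all }k,\qquad\text{where }L=4(J+1)K^{1/p'}.
\end{equation*}
In particular $\|v\|_p\le2L$. For any $1\le s\le K$, round the $s$ largest coordinates of $v$ to multiples of $L/K$ and replace the others by zero. There are at most $(3K^2)^s$ possible outcomes, and the error in the $p$-norm is at most
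\begin{equation*}
Ls^{1/p}/K+L\Big(\sum_{k>s}k^{1-p}\Big)^{1/p}\le Ls^{-1/2}+Ls^{2/p-1}\le2Ls^{-1/2}.
\end{equation*}
The last step uses $p\ge4$. Thus $2^{j/2}\rho_j(\nu)\le CL\sqrt{\ln(2K)}$ for $j\le J$. By (\ref{Tail}) we get $D(\nu)\le CK^{1/p'}\ln^{5/2}(2K)$, and Theorem \ref{ThmMain} gives the stated bound.

\subsection{A norm with nearly the smallest constant}

There are $N\le CK^2$ vectors $\xi_k\in\{-1,1\}^K$ whose uniform distribution $\nu$ has four-wise independent, unbiased coordinates \cite{ABI}. Let $E$ be $\R^K$ with the norm $\|v\|=\max_k|\langle\xi_k,v\rangle|$. The second moment of $\langle\xi,v\rangle$ under $\nu$ is $|v|^2$ and the fourth is at most $3|v|^4$, so H\"older's inequality gives $\|v\|_\nu\ge|v|/\sqrt3$.

The dual Sudakov inequality \cite[Section 3.3]{LT} states that the Euclidean unit ball is covered by at most $\exp(C(\E\|g\|)^2/\rho^2)$ translates of $\rho B$, where $g$ is standard Gaussian. Hence $2^{j/2}\rho_j(\nu)\le C\E\|g\|\le C\sqrt{K\ln(2K)}$. From (\ref{Tail}) and Theorem \ref{ThmMain} we conclude that
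\begin{equation*}
\kappa(E)\le C\sqrt K\ln^3(2K).
\end{equation*}
So the exponent in the lower bound of Theorem \ref{ThmRange} cannot be improved.

\subsection{Losses factoring through an operator}

For a bounded operator $S$ on $\ell_2$ let $\kappa(S)$ be the best constant in (\ref{Norm}) for $E=\ell_2$ and losses of the form $h_i\circ S$ with $1$-Lipschitz $h_i$. Let $\|S\|_1\in[0,\infty]$ be the trace norm.

\begin{theorem}
$c\|S\|_1\le\kappa(S)\le\sqrt2\|S\|_1$.
\end{theorem}

\begin{proof}
Both $\kappa(S)$ and $\|S\|_1$ are suprema of the corresponding quantities for the restrictions of $S$ to finite dimensional subspaces. So we may assume that the domain is $\R^K$ with $K=2^{J+1}-1$, that $S\ne0$, and that $S$ is diagonal with entries $s_1\ge\dots\ge s_K\ge0$. Theorem \ref{ThmMaurer} bounds the left side of (\ref{Norm}) by $\sqrt2\sum_ks_k\E\max_t\sum_i\epsilon_it_{ik}\le\sqrt2\|S\|_1R(T)$.

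For the lower bound we superpose codes at all scales. Split the coordinates into consecutive blocks of sizes $2^j$, $0\le j\le J$, and put
\begin{equation*}
\delta_j=2^{j/2}s_{2^{j+1}-1},\qquad\bar\delta_j=\max_{i\ge j}\delta_i,\qquad\bar\delta_{J+1}=0,\qquad\lambda_j=\bar\delta_j-\bar\delta_{j+1}.
\end{equation*}
Let $r=2^J$. For each $j$ divide $\{1,\dots,r\}$ into $r_j=\max\{1,2^{j-3}\}$ equal groups, and let $g_j(l)$ be the group containing $l$. For $a\in\{-1,1\}^r$ let $a^j\in\{-1,1\}^{r_j}$ list the signs of the sums of $a$ over these groups, counting zero as positive. Let $v(a)$ have $j$-th block $x^{2^j}(a^j)$, let $\omega$ be uniform on $\{-1,1\}^K$, and define
\begin{equation*}
v_\omega(a)=\omega v(a),\qquad h_{\omega,l}(v_\omega(a))=\frac12\sum_j\lambda_ja^j_{g_j(l)}.
\end{equation*}

Suppose that $h_{\omega,l}$ takes different values at $v_\omega(a)$ and $v_\omega(b)$, and let $j$ be the first index with $\lambda_j>0$ and $a^j\ne b^j$. The values then differ by at most $\bar\delta_j=\delta_j\le|S(v_\omega(a)-v_\omega(b))|$. So $h_{\omega,l}$ is $1$-Lipschitz for $\|v\|_\circ=|Sv|$. Khintchine's inequality and summation by parts give
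\begin{equation*}
\E\sum_la_lh_{\omega,l}(V)\ge c\sum_j\lambda_j\sqrt{rr_j}\ge c\sqrt r\sum_j2^{j/2}\delta_j\ge c\sqrt r\,\|S\|_1.
\end{equation*}
Since $w_2(V)=1$, the claim follows from Proposition \ref{PropLower}.
\end{proof}

\section{Proof of the upper bounds}

\subsection{The linear bound}

We need two classical results. John's theorem \cite{Ball} provides an inner product on $E$ with $\|v\|\le|v|$, vectors $u_k$ with $\|u_k\|=|u_k|=1$ and $\langle u_k,\cdot\rangle\in B^*$, and weights $c_k>0$, such that
\begin{equation}
v=\sum_kc_k\langle u_k,v\rangle u_k\text{ for all }v,\qquad\sum_kc_k=K.  \label{John}
\end{equation}
Grothendieck's theorem, combined with Pietsch's domination theorem \cite[Theorems 1.13 and 2.12]{DJT}, provides for any unit vectors $u_1,\dots,u_N$ of a Hilbert space a random vector $\theta\in[-1,1]^N$ such that
\begin{equation*}
\Big|\sum_ky_ku_k\Big|\le G\,\E\Big|\sum_k\theta_ky_k\Big|\qquad\text{for all }y\in\R^N.
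\end{equation*}
The estimate $G<1.79$ is Krivine's \cite{Krivine}.\bigskip

\begin{proof}[Proof of the upper bound in Theorem \protect\ref{ThmRange}]
The symmetric random functional $X=G\epsilon\sum_k\theta_kc_k\langle u_k,\cdot\rangle$ satisfies $\|v\|\le|v|\le\E|X(v)|$. We repeat the argument of \cite[Lemma 7]{Maurer}. Given $i$ and $g:T\to\R$, let $t^\pm$ maximize $\pm h_i(t_i)+g(t)$. Then
\begin{align*}
2\E\max_t\big(\epsilon_ih_i(t_i)+g(t)\big)&\le\E|X(t_i^+)-X(t_i^-)|+g(t^+)+g(t^-)\\
&\le\E\max_t\big(X(t_i)+g(t)\big)+\E\max_t\big(-X(t_i)+g(t)\big),
\end{align*}
and the last two terms are equal. Apply this conditionally for $i=1,\dots,n$, with independent copies of $X$. We get
\begin{equation*}
\Lambda(T)\le G\sum_kc_k\,\E\max_t\sum_i\epsilon_i\theta_{ik}\langle u_k,t_i\rangle\le GK\,R(T),
\end{equation*}
where the scalar contraction inequality was used to remove the $\theta_{ik}$.
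\end{proof}

No other Euclidean structure does better in this argument. If $\|v\|\le|\sum_k\xi_k(v)u_k|$ with unit vectors $u_k$, then the identity of $E$ equals $\sum_k\xi_k(\cdot)y_k$ for some $y_k\in B$, and taking the trace gives $\sum_k\|\xi_k\|\ge K$. To get below $K$ we will use random approximations of the class.

\subsection{Chaining with deleted sample points}

In this subsection $\|\cdot\|$ may be a seminorm. For $z\in E^n$ let
\begin{equation*}
\|z\|_{[m]}=\min_{|I|\le m}\Big(\sum_{i\notin I}\|z_i\|^2\Big)^{1/2},
\end{equation*}
so that $\|z+z'\|_{[m+m']}\le\|z\|_{[m]}+\|z'\|_{[m']}$. For a Euclidean norm we write $|z|_{[m]}$. Define
\begin{equation*}
\Gamma(T)=\inf\,\max_{t\in T}\,\E\sum_{j\ge0}2^{j/2}\|t-\pi_j(t)\|_{[m_j]},
\end{equation*}
where the infimum is over sequences of \emph{random} maps $\pi_j:T\to E^n$ such that each realization of $\pi_j$ takes at most $2^{m_j}$ values. If $\pi_j$ takes at most $2^{dm_j}$ values for an integer $d\ge1$, then using the maps $\pi_{\max\{0,j-\lceil\log_2d\rceil\}}$ in the definition gives
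\begin{equation}
\Gamma(T)\le C\sqrt d\,\max_t\E\sum_j2^{j/2}\|t-\pi_j(t)\|_{[dm_j]}.  \label{Shift}
\end{equation}
The first lemma is a variant of Talagrand's decomposition argument (compare \cite[Section 3]{BL}).

\begin{lemma}
\label{LemChain}$\Lambda(T)\le C\,\Gamma(T)$.
\end{lemma}

\begin{proof}
Fix the $h_i$ and a sequence $(\pi_j)$ independent of $\epsilon$, and let $\gamma$ be the value which it gives in the definition of $\Gamma$. We may assume that $\pi_j$ is the identity for large $j$. Put $x(t)=(h_i(t_i))_i\in\R^n$, and let $\Delta$ be the Euclidean diameter of $x(T)$. Since $\pi_0$ is constant and $m_0=0$, we have $\Delta\le2\gamma$.

Condition on $(\pi_j)$ and fix a point $x_0\in x(T)$. For $j\ge1$ let $x_j(t)$ be whichever of $x_0$ and $(h_i(\pi_j(t)_i))_i$ is nearer to $x(t)$ as measured by $|\cdot|_{[m_j]}$. Then $x_j$ takes at most $2^{2^j}$ values. The errors $e_j(t)=|x(t)-x_j(t)|_{[m_j]}$ satisfy $e_j(t)\le\Delta$ for $j\ge0$, and $e_j(t)\le\|t-\pi_j(t)\|_{[m_j]}$ for $j\ge1$.

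Fix $t$ and drop it from the notation. Let $I_j$ be the union of the sets deleted in $e_0,\dots,e_j$, so that $I_0=\emptyset$ and $|I_j|\le2^{j+1}$. With $y_j=x_j-x_{j-1}$ we have, coordinate by coordinate,
\begin{equation*}
x-x_0=\sum_{j\ge1}\Big(y_j1_{I_j^c}+(x-x_{j-1})1_{I_j\setminus I_{j-1}}\Big).
\end{equation*}
The second vector in the bracket has $\ell_1$-norm at most $2^{j/2}e_{j-1}$. Let $y_j'$ be $y_j$ with its $2^{j+1}$ entries of largest modulus set to zero, ties being broken by a fixed rule. Then $|y_j'|\le|y_j1_{I_j^c}|\le e_j+e_{j-1}$. These two vectors differ in at most $2^{j+2}$ places, so their $\ell_1$-distance is at most $4\cdot2^{j/2}(e_j+e_{j-1})$. Therefore, for all $t$ and $\epsilon$,
\begin{equation*}
\langle\epsilon,x(t)-x_0\rangle\le C\sum_{j\ge0}2^{j/2}e_j(t)+\sum_{j\ge1}\sum_{y\in Y_j}\big(\langle\epsilon,y\rangle-2^{j/2+1}|y|\big)_+,
\end{equation*}
where $Y_j=\{y_j'(t):t\in T\}$ has at most $2^{2^{j+1}}$ elements, all of length at most $2\Delta$.

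By Hoeffding's inequality the double sum has expectation at most $2\Delta\sum_{j\ge1}(2/e)^{2^{j+1}}\le\Delta$. Now let $t=t(\epsilon)$ maximize $\langle\epsilon,x(t)\rangle$. This choice is independent of $(\pi_j)$, so the expectation of the first sum, over both $\epsilon$ and $(\pi_j)$, is at most $\Delta+\gamma$.
\end{proof}

For $T\subset(\R^N)^n$ let $b_k(T)=\E\max_t\sum_i\epsilon_it_{ik}$ be the complexity of the $k$-th component class.

\begin{lemma}
\label{LemBL}For finite $T\subset(\R^N)^n$ there are deterministic maps $\pi_j:T\to(\R^N)^n$ with at most $2^{m_j}$ values such that for all $t\in T$
\begin{equation*}
\sum_j2^{j/2}|t-\pi_j(t)|_{[m_j]}\le C\sum_kb_k(T).
\end{equation*}
\end{lemma}

\begin{proof}
Let $b=\E\max_t\sum_{i,k}\epsilon_{ik}t_{ik}\le\sum_kb_k(T)$. The theorem of Bednorz and Lata\l a \cite{BL}, together with the majorizing measure theorem \cite{Talagrand}, states the following. There are sets $W_j\subset\R^{nN}$ with $|W_j|\le2^{m_j}$, such that every $t\in T$ can be written as $t'+t''$ with
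\begin{equation*}
\sum_{i,k}|t_{ik}'|\le Cb\qquad\text{and}\qquad\sum_j2^{j/2}\operatorname{dist}(t'',W_j)\le Cb,
\end{equation*}
the distance being Euclidean. Let $\pi_j(t)$ be a point of $W_j$ nearest to $t''$. If $\tau_1\ge\tau_2\ge\dots$ are the numbers $|t_i'|$ in decreasing order, followed by zeros, then $|t'|_{[m_j]}\le\sum_{l\ge j}2^{l/2}\tau_{2^l}$. Hence $\sum_j2^{j/2}|t'|_{[m_j]}\le C\sum_l2^l\tau_{2^l}\le C\sum_i\tau_i\le Cb$.
\end{proof}

\subsection{General norms}

Theorem \ref{ThmMaurer} requires a norm which is dominated by the Euclidean one. The key lemma requires this only on average over changes of sign. Its proof combines random halving, as used by Talagrand \cite{TalagrandL1} for subspaces of $L_1$, with the telescoping sum of multilevel Monte Carlo methods \cite{Heinrich}.

\begin{lemma}
\label{LemKey}Equip $\R^N$ with a seminorm such that $\E\|\sigma z\|^2\le|z|^2$ for all $z$, where $\sigma$ is uniform on $\{-1,1\}^N$. Then for every finite $T\subset(\R^N)^n$
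\begin{equation*}
\Lambda(T)\le C\ln^{3/2}(2N)\sum_kb_k(T).
\end{equation*}
\end{lemma}

\begin{proof}
Let $d=\lceil\log_2N\rceil$ and let $\sigma^0,\dots,\sigma^{d-1}$ be independent copies of $\sigma$. Put $U_0=\{1,\dots,N\}$ and $U_{l+1}=\{k\in U_l:\sigma_k^l=-1\}$, and let $P_l$ be the coordinate projection onto $U_l$. Then $P_l-2P_{l+1}=\sigma^lP_l$. With $\sigma^d=(1,\dots,1)$ we obtain
\begin{equation*}
v=\sum_{l=0}^d2^l\sigma^lP_lv\qquad\text{for all }v\in\R^N.
\end{equation*}
Let such maps act on each of the $n$ entries of $t$. Lemma \ref{LemBL}, applied to $P_lT\subset(\R^{U_l})^n$, gives maps $\pi_j^l$ \emph{which depend only on $U_l$}. Put
\begin{equation*}
\pi_j(t)=\sum_l2^l\sigma^l\pi_j^l(P_lt),\qquad z_j^l=P_lt-\pi_j^l(P_lt).
\end{equation*}
Then $\pi_j$ takes at most $2^{(d+1)m_j}$ values, and
\begin{equation*}
\|t-\pi_j(t)\|_{[(d+1)m_j]}\le\sum_l2^l\|\sigma^lz_j^l\|_{[m_j]}.
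\end{equation*}

For $l<d$ the signs $\sigma^l$ are independent of $U_l$. Deleting the same sample points as in $|z_j^l|_{[m_j]}$ and using Jensen's inequality, we find that the conditional expectation of $\|\sigma^lz_j^l\|_{[m_j]}$ given $U_l$ is at most $|z_j^l|_{[m_j]}$. So
\begin{equation*}
2^l\,\E\sum_j2^{j/2}\|\sigma^lz_j^l\|_{[m_j]}\le C2^l\,\E\sum_{k\in U_l}b_k(T)=C\sum_kb_k(T).
\end{equation*}
For $l=d$ note that the basis vectors have seminorm at most one, so that $\|z\|\le|U_d|^{1/2}|z|$ on $\R^{U_d}$. The corresponding term is at most
\begin{equation*}
C2^d\,\E\Big[|U_d|^{1/2}\sum_{k\in U_d}b_k(T)\Big]=C\sum_kb_k(T)\,\E\big[|U_d|^{1/2}\,\big|\,k\in U_d\big],
\end{equation*}
and each conditional expectation is at most $(1+N2^{-d})^{1/2}\le\sqrt2$. Sum over $l$ and apply (\ref{Shift}) and Lemma \ref{LemChain}.
\end{proof}

It remains to fit an arbitrary norm into this lemma. We pass from nets of $B_\nu$ to convex hulls in the dual space, in the spirit of \cite{AMST}.\bigskip

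\begin{proof}[Proof of the upper bound in Theorem \protect\ref{ThmMain}]
Let $D(\nu)<\infty$. We first reduce the support of $\nu$. Let $\hat\nu$ be the empirical measure of $M=4K^4$ independent samples $\xi_k$ from $\nu$. By symmetrization and scalar contraction
\begin{equation*}
\E\sup_{v\in B}\big(\|v\|_\nu-\|v\|_{\hat\nu}\big)\le\frac2M\,\E\Big\|\sum_k\epsilon_k\xi_k\Big\|\le\frac{2K}{\sqrt M}=\frac1K,
\end{equation*}
where we bounded the norm of a functional by the sum of its moduli on an Auerbach basis. For some realization we thus have $\|v\|_\nu\le\|v\|_{\hat\nu}+\|v\|_{\nu_*}$ for all $v$. Replacing $\nu$ by $(\hat\nu+\nu_*)/2$ at most doubles $D(\nu)$. So we may assume that $\nu$ has atoms $\xi_1,\dots,\xi_N$ with masses $\lambda_k$ summing to one, where $N\le5K^4$.

Define $\Xi:E\to\R^N$ by $(\Xi v)_k=\lambda_k\xi_k(v)$. The set $Z=\{\langle\theta,\Xi\,\cdot\rangle:\theta\in[-1,1]^N\}$ has support function $\|\cdot\|_\nu$. For each $j$ take a cover of $B_\nu$ by $2^{m_j}$ translates of $\rho_jB$, and let $H_j\subset B^*$ consist of one norming functional for each center. By symmetry we can take $H_0=\{0\}$. Then
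\begin{equation}
\|v\|\le\max_{\eta\in H_j}\eta(v)+2\rho_j\|v\|_\nu  \label{Net}
\end{equation}
when $\|v\|_\nu=1$, and by homogeneity for all $v$. This means that $B^*\subseteq\operatorname{conv}H_j+2\rho_jZ$. Applying this inclusion to each member of $H_{j+1}$, we find a set $\Theta_j\subset[-1,1]^N$ with at most $2^{m_{j+1}}$ elements such that for all $v$
\begin{equation*}
\max_{\eta\in H_{j+1}}\eta(v)\le\max_{\eta\in H_j}\eta(v)+2\rho_j\max_{\theta\in\Theta_j}|\langle\theta,\Xi v\rangle|.
\end{equation*}
Summing these inequalities and letting $j\to\infty$ in (\ref{Net}) gives
\begin{equation*}
\|v\|\le\|\Xi v\|_\circ,\qquad\text{where }\|y\|_\circ=\sum_j2\rho_j\max_{\theta\in\Theta_j}|\langle\theta,y\rangle|.
\end{equation*}

Each $\langle\theta,\sigma z\rangle$ is sub-gaussian with parameter $|z|$, so the maximum of the moduli over $\Theta_j$ has $L_2$-norm at most $C2^{j/2}|z|$. Hence $(\E\|\sigma z\|_\circ^2)^{1/2}\le CD(\nu)|z|$. The functions $h_i\circ\Xi^{-1}$ are $1$-Lipschitz on $\Xi E$ for $\|\cdot\|_\circ$, and Lemma \ref{LemKey} yields
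\begin{equation*}
\Lambda(T)\le CD(\nu)\ln^{3/2}(2N)\sum_kb_k(\Xi T).
\end{equation*}
Finally $b_k(\Xi T)\le\lambda_kR(T)$.
\end{proof}

\subsection{Removing the logarithms for $2<p<4$\label{SecSketch}}

We compare $\ell_p^N$ with a space of smaller dimension by means of the CountSketch of Charikar, Chen and Farach-Colton \cite{CCF}. We need a version of its recovery guarantee which tolerates arbitrary errors in the sketch.

\begin{lemma}
\label{LemSketch}Let $2\le p\le4$, let $M\ge C$ be an integer and let $N$ be a multiple of $M^2$. There is a random linear map $A:\ell_p^N\to\ell_p^{16N/M}$ of norm at most $CM^{1/p'}$, together with maps $\Psi_A$ and $F_A$, such that for all $z$ and $y$
\begin{equation*}
\|z-\Psi_A(y)\|_p\le F_A(z)+2\|Az-y\|_p,\qquad\big(\E F_A(z)^2\big)^{1/2}\le CMN^{1/p-1/2}|z|.
\end{equation*}
\end{lemma}

\begin{proof}
Put $s=N/M$ and $u=N/M^2$. Independently for $l=1,\dots,13$, partition the coordinates uniformly at random into $s$ labelled buckets of size $M$, and draw independent signs $\sigma_{lk}$. For a bucket $Q$ of the $l$-th partition let $(Az)_Q=\sum_{k\in Q}\sigma_{lk}z_k$. The remaining $3s$ rows of $A$ are zero. H\"older's inequality gives the bound on the norm.

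Call $A$ bad if, for some $1\le m\le2u$, there are $m$ coordinates and $m$ buckets such that each of these coordinates lies in at least four of these buckets. This has probability at most
\begin{equation*}
\sum_{m=1}^{2u}\binom Nm\binom{13s}m\binom{13}4^m\Big(\frac ms\Big)^{4m}\le\sum_{m=1}^{2u}\Big(\frac{CMm^2}{s^2}\Big)^m\le\sum_{m\ge1}\Big(\frac{4C}M\Big)^m\le\frac12.
\end{equation*}
We condition on $A$ not being bad, which at most doubles expectations of nonnegative variables.

Let $Q_l(k)$ be the bucket of $k$ in the $l$-th partition, and let $\tilde z_k$ be the median of the $13$ numbers $\sigma_{lk}y_{Q_l(k)}$. Let $\phi_k$ be the fourth largest of the numbers $|\sigma_{lk}(Az)_{Q_l(k)}-z_k|$, and let $\psi_k$ be the fourth largest of the numbers $|(Az-y)_{Q_l(k)}|$. At least seven of the $\sigma_{lk}y_{Q_l(k)}$ are within $\phi_k+\psi_k$ of $z_k$, so $|\tilde z_k-z_k|\le\phi_k+\psi_k$.

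Before conditioning, the $13$ numbers defining $\phi_k$ are independent with second moments at most $|z|^2/s$. Thus $\Pr\{\phi_k>\tau|z|/\sqrt s\}\le C\tau^{-8}$, and
\begin{equation*}
\E\|\phi\|_p^2\le\Big(\sum_k\E\phi_k^p\Big)^{2/p}\le CN^{2/p}|z|^2/s.
\end{equation*}
Each $k$ lies in four buckets on which $Az-y$ has modulus at least $\psi_k$. Since $A$ is not bad, Hall's marriage theorem assigns distinct such buckets to the members of any set $I$ of at most $2u$ coordinates. Hence $\|\psi1_I\|_p\le\|Az-y\|_p$.

Let $I_1$ and $I_2$ carry the $u$ entries of largest modulus of $\tilde z$ and of $z$ respectively, let $I=I_1\cup I_2$, and put $\Psi_A(y)=\tilde z1_{I_1}$. As $\|\tilde z1_{I\setminus I_1}\|_p\le\|\tilde z1_{I\setminus I_2}\|_p$, the triangle inequality gives
\begin{equation*}
\|z-\Psi_A(y)\|_p\le2\|z1_{I_2^c}\|_p+2\|(z-\tilde z)1_I\|_p.
\end{equation*}
Since $\|z1_{I_2^c}\|_p\le u^{1/p-1/2}|z|$, we can take $F_A(z)=2u^{1/p-1/2}|z|+2\|\phi\|_p$.
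\end{proof}

\begin{proof}[End of the proof of Theorem \protect\ref{ThmLp}]
Let $\beta(N)$ be the least constant such that $\Gamma(T)\le\beta(N)R(T)$ for all $n$ and all finite $T\subset(\ell_p^N)^n$. Lemma \ref{LemBL} gives $\beta(N)\le CN$. Let $M$ and $N\ge M^2$ be powers of two, with $M$ large.

Take the deterministic maps $\pi_j$ of Lemma \ref{LemBL} for $T$. Then draw $A$, and choose nearly optimal random maps $\pi_j'$ in the definition of $\Gamma(AT)$. Define
\begin{equation*}
\hat\pi_j(t)_i=\pi_j(t)_i+\Psi_A\big(\pi_j'(At)_i-A\pi_j(t)_i\big).
\end{equation*}
This map takes at most $2^{2m_j}$ values, and
\begin{equation*}
\|t_i-\hat\pi_j(t)_i\|_p\le F_A\big(t_i-\pi_j(t)_i\big)+2\|At_i-\pi_j'(At)_i\|_p.
\end{equation*}
The argument of $F_A$ does not depend on $A$. Taking expectations as in Lemma \ref{LemKey} and using (\ref{Shift}) with $d=2$, we get
\begin{equation*}
\Gamma(T)\le CMN^{1/p-1/2}\sum_kb_k(T)+C\,\E\,\Gamma(AT).
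\end{equation*}
Now $b_k(T)\le R(T)$ and $R(AT)\le CM^{1/p'}R(T)$. For $f(N)=\beta(N)N^{-1/2-1/p}$ it follows that
\begin{equation*}
f(N)\le CM+CM^{1/2-2/p}f(16N/M).
\end{equation*}
Since $p<4$, we can fix $M\ge32$, depending only on $p$, so that the coefficient of $f(16N/M)$ is at most $1/2$. By induction $f$ is bounded on the powers of two. Lemma \ref{LemChain} and passage to a subspace complete the proof.
\end{proof}

\section{Negative results}

Maurer's counterexample extracts one bit from each vector $f(x_i)$. Here each vector is repeated $r$ times, and different losses read $r$ bits from it. The left side of (\ref{Norm}) is thereby multiplied by $r$, but the right side only by about $\sqrt r$.\bigskip

\begin{proof}[Proof of Proposition \protect\ref{PropLower}]
Fix $\tau>0$ and a sequence $\omega_1,\omega_2,\dots$ whose empirical distributions converge to the law of $\omega$. Index the sample points by pairs $(i,l)$ with $i\le m$ and $l\le r$. Let $T$ consist of all $t$ of the form $t_{il}=v_{\omega_i}(a^i)$, with $a^1,\dots,a^m\in\{-1,1\}^r$, which satisfy
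\begin{equation*}
\max_{\xi\in B^*}\frac1m\sum_i|\xi(v_{\omega_i}(a^i))|^q\le(w_q(V)+\tau)^q.
\end{equation*}
Since $V$ has finitely many values, the law of large numbers shows that the choice $a^i=(\epsilon_{il})_l$ gives an element of $T$ with probability tending to one as $m\to\infty$. The functions $h_{\omega,l}$ are bounded on these values, so
\begin{equation*}
\E\max_t\sum_{i,l}\epsilon_{il}h_{\omega_i,l}(t_{il})\ge m\,\E\sum_la_lh_{\omega,l}(V)-o(m).
\end{equation*}
On the other hand $W_i=\sum_l\epsilon_{il}$ has $L_{q'}$-norm at most $\min\{r,\sqrt{q'r}\}$, by Khintchine's inequality. H\"older's and Jensen's inequalities give
\begin{equation*}
R(T)=\E\max_{t\in T,\,\xi\in B^*}\sum_iW_i\,\xi(t_{i1})\le m\min\big\{r,\sqrt{q'r}\big\}\,(w_q(V)+\tau).
\end{equation*}

It remains to merge the finitely many $h_{\omega,l}$ into a single loss. Take points $y_{\omega,l}$ on a line through the origin, far apart in $\|\cdot\|_\circ$. Then $h(v+y_{\omega,l})=h_{\omega,l}(v)$, with $v$ ranging over the values of $V$, defines a $1$-Lipschitz function. Replace $t_{il}$ by $t_{il}+y_{\omega_i,l}$ and every loss by $h$. This leaves the left side of (\ref{Norm}) unchanged and increases $R(T)$ by $O(\sqrt m)$. Now apply (\ref{Norm}), divide by $m$, and let $m\to\infty$ and then $\tau\to0$.
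\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \protect\ref{ThmRange}]
With the notation of (\ref{John}), let $\omega=k$ with probability $c_k/K$, and use the one-bit code $v_k(a)=au_k$, which has separation $2$. Every $\xi\in B^*$ has $|\xi|\le1$, so $\E\xi(V)^2=|\xi|^2/K\le1/K$. Then (\ref{Code}) gives $\kappa(E)\ge\sqrt K$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \protect\ref{ThmMain}]
Fix $j\le J=\lceil\log_2K\rceil$ and let $r=\max\{1,m_j\}$, so that $2^{j-1}\le r\le2K$. The deterministic $r$-bit codes with separation $1$ and values in $8KB$ form a compact set, which is nonempty by comparison of volumes. The function $2^{-r}\sum_a|\xi(v(a))|$ is jointly continuous in the code $v$ and in $\xi\in B^*$. By the minimax theorem there is a probability measure $\mu$ on $B^*$ with
\begin{equation}
\min_v2^{-r}\sum_a\|v(a)\|_\mu=\inf w_1(V),  \label{Minimax}
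\end{equation}
where the infimum is over all random codes $v_\omega$ with finitely many values in this set.

Let $\nu_j=(\mu+\nu_*)/2$ and $\rho=\rho_j(\nu_j)$. From $B\subseteq B_{\nu_j}\subseteq2KB$ and comparison of volumes we get $1/4\le\rho\le2K$. Choosing farthest points one after another, we find $2^{m_j}+1\ge2^r$ points of $B_{\nu_j}$ at mutual distances at least $\rho$. After division by $\rho$, any $2^r$ of them form a code in our set, with $\|v(a)\|_\mu\le2/\rho$ for all $a$. By (\ref{Minimax}) there is a random code with separation $1$, $\|V\|\le8K$ and $w_1(V)\le3/\rho$.

For $q'=2+\ln K$ this code satisfies
\begin{equation*}
w_q(V)\le(3/\rho)^{1/q}(8K)^{1/q'}\le C/\rho.
\end{equation*}
Then (\ref{Code}) shows that $2^{j/2}\rho_j(\nu_j)\le C\sqrt{\ln(2K)}\,\kappa(E)$.

Finally let $\nu$ be the average of $\nu_0,\dots,\nu_J$. Then $B_\nu\subseteq(J+1)B_{\nu_j}$ for every $j\le J$, and (\ref{Tail}) gives $D(E)\le D(\nu)\le C(J+1)^2\sqrt{\ln(2K)}\,\kappa(E)$.
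\end{proof}

\end{document}
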